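# Invariant sequential Farkas lemmas for convex systems with polycyclic symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the multipliers in the sequential Farkas lemmas of Dinh and Mo can inherit, in the limit, the symmetries of the system. For a group $G$, this is always possible if and only if any two finitely supported probability measures on $G$ have a common finitely supported convolution multiple with nonnegative factors. This holds for cone-convex systems and, under the Slater-type assumption of Dinh and Mo, for sublinear-convex systems. Our main theorem decides the condition for all virtually polycyclic groups, and hence for all discrete subgroups of $GL_n(\mathbb R)$: it holds exactly when conjugation has only positive real eigenvalues on the real characters of subgroups. For example, it holds for $\mathbb Z^d\rtimes_A\mathbb Z$ if and only if all eigenvalues of $A$ are real and positive.

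Keywords: *sequential Farkas lemmas, invariant multipliers, polycyclic groups, Ore condition.*

## INTRODUCTION

Convex systems with symmetry are usually studied through invariant multipliers. The invariant Hahn–Banach theorem of Agnew and Morse [1] applies to every solvable group, and Boccuto [3] obtained invariant results of Farkas and Kuhn–Tucker type which are equivalent to amenability. These results concern exact multipliers, which need not exist without a qualification condition.

Dinh and Mo [5] showed that a net of multipliers exists for a cone-convex system without any such condition. By Tychonoff's theorem their net may be taken to converge pointwise in $[-\infty,+\infty]$, and its limit then serves as the multiplier. *Can this limit be chosen invariant?*

Consider the implication $(x,0)=(0,0)\Rightarrow -x\ge0$, whose exact multipliers are the vectors $(1,c)$. The shear $(y_1,y_2)\mapsto(y_1+y_2,y_2)$ is a symmetry of the system. It fixes no exact multiplier, but it preserves the pointwise limit of the functionals $(1,n)$. Now add the reflection $(y_1,y_2)\mapsto(y_1,-y_2)$. An invariant limit $\ell$ would satisfy $\ell(0,1)=0$ and $\ell(1,0)=1$, and hence $\ell(1,1)\ne\ell(0,1)$. So the answer is negative for the infinite dihedral group, although this group is solvable.

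We first reduce the question, for both kinds of systems in [5], to a common multiple condition on the group (Theorems 2 and 4). We then determine which virtually polycyclic groups satisfy this condition (Theorem 5). The main difficulty comes from groups of exponential growth, which can act on the line by dilations.

## NOTATIONS AND PRELIMINARIES

Let $X,Y$ be locally convex Hausdorff spaces. As in [5], $K^+$ is the dual of a cone $K\subset Y$, $Y^\bullet=Y\cup\{\infty_K\}$, and $y^*\circ g=+\infty$ outside $\operatorname{dom}g$. A *system* consists of a closed convex cone $K\subset Y$, a closed convex set $C\subset X$, a proper convex lsc function $f$ on $X$, and a $K$-convex mapping $g:X\to Y^\bullet$ with closed $K$-epigraph, such that $(\operatorname{dom}f)\cap C\cap g^{-1}(-K)\neq\emptyset$.

Let a group $G$ act on $X$ and $Y$ by linear homeomorphisms, and let it fix $\infty_K$. The system is *invariant* if
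$$sC=C,\quad sK=K,\quad f(sx)=f(x),\quad g(sx)=sg(x)\qquad(s\in G,\ x\in X).$$
A net $(y_i^*)\subset Y^*$ is *invariant in the limit* if $\ell(y)=\lim_i\langle y_i^*,y\rangle$ exists in $[-\infty,+\infty]$ and $\ell(sy)=\ell(y)$ for all $y\in Y$ and $s\in G$.

We write $\mathbb R[G]$ for the group algebra, $\mathbb R_+[G]$ for its elements with nonnegative coefficients, and $\Sigma(G)=\mathbb R_+[G]\setminus\{0\}$. Modules are left modules. The common multiple condition is:

**(M)** *For all $\mu,\nu\in\Sigma(G)$ there are $\alpha,\alpha'\in\Sigma(G)$ with $\alpha\mu=\alpha'\nu$.*

It passes to subgroups, by restricting $\alpha,\alpha'$ to a left coset and translating. It passes from $G/T$ to $G$ when $T$ is finite, by lifting $\alpha,\alpha'$ and multiplying them by $\sum_{t\in T}t$. If $H$ is normal in $G$ (possibly $H=G$) and satisfies (M), then $\Sigma(H)$ is a left Ore set in $\mathbb R[G]$:
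$$\forall\sigma\in\Sigma(H)\ \ \forall\lambda\in\mathbb R[G]\ \ \exists\sigma'\in\Sigma(H):\quad \sigma'\lambda\in\mathbb R[G]\sigma.\tag{1}$$
Indeed, take for $\sigma'$ a common left multiple of the elements $s\sigma s^{-1}$, $s\in\operatorname{supp}\lambda$.

We say that $G$ has *positive spectrum* if the following holds. Whenever $t\in G$ normalizes a subgroup $H$ and a nonzero homomorphism $\xi:H\to(\mathbb C,+)$ satisfies $\xi(tht^{-1})=\zeta\xi(h)$ for all $h\in H$, the number $\zeta$ is real and positive. This property passes to subgroups and quotients. If $G$ has a finite normal series whose factors are finite or free abelian of finite rank, it is enough to check the eigenvalues on the free abelian factors, as one sees by intersecting the series with $H$.

We shall use the following standard facts.

**Lemma 1** [11, 14] *Let $G$ be virtually polycyclic.*

(i) *Subgroups and quotients of $G$ are virtually polycyclic, hence finitely generated. Hirsch length is additive in extensions, and a subgroup of infinite index has smaller Hirsch length.*

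(ii) *If $G$ is infinite, it has a nontrivial free abelian normal subgroup.*

(iii) *The ring $\mathbb R[G]$ is left Noetherian. It is a domain if $G$ is poly-$\mathbb Z$.*

## INVARIANT FARKAS LEMMA FOR K-CONVEX SYSTEMS

In this section we show that (M) is exactly what is needed for an invariant form of [5, Theorem 2].

**Theorem 2 [Invariant Farkas lemma 1]** *Suppose that $G$ satisfies* (M). *For every invariant system and every $\beta\in\mathbb R$, the following statements are equivalent:*

(i) $x\in C,\ g(x)\in-K\Rightarrow f(x)\ge\beta$.

(ii) *There is a net $(y_i^*)\subset K^+$, invariant in the limit, such that*
$$f(x)+\lim_i(y_i^*\circ g)(x)\ge\beta,\quad\forall x\in C\cap\operatorname{dom}f.$$

*If $G$ does not satisfy* (M), *then* (i) $\Rightarrow$ (ii) *fails for an invariant system on normed spaces, with isometric actions, $K=\{0\}$, and $f,g$ continuous and linear.*

*Proof.* • [(ii) $\Rightarrow$ (i)] At a feasible point, $(y_i^*\circ g)(x)\le0$ for all $i$.

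• [(i) $\Rightarrow$ (ii)] Let $G$ act on $Y\times\mathbb R$, trivially on $\mathbb R$. Consider the vectors
$$a\,(g(x),f(x)-\beta)+(k,\varepsilon),$$
where $a\ge0$, $x\in C\cap\operatorname{dom}f\cap\operatorname{dom}g$, $k\in K$ and $\varepsilon>0$. They form an invariant convex cone, which omits $0$ by (i). Enlarge it to a maximal invariant convex cone $P$ omitting $0$.

For every vector $v$,
$$P+v\subset P\quad\text{or}\quad P-v\subset P.\tag{2}$$
Otherwise, by maximality, both cones $P\pm\mathbb R_+[G]v$ contain $0$. Then $-\mu v\in P$ and $\nu v\in P$ for some $\mu,\nu\in\Sigma(G)$, and (M) gives $0\in P$.

Put $P'=P+\{0\}\times(0,\infty)$ and $\ell(y)=\inf\{r:(-y,r)\in P\}$. The function $\ell$ is invariant. If $r>\ell(y)$, then $(-y,r)\in P'$. If $r<\ell(y)$, apply (2) to $v=(-y,r')$ with $r<r'<\ell(y)$. The first alternative contradicts the definition of $\ell(y)$, and the second gives $(y,-r)\in P'$.

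The convex set $P'$ misses $-K\times\{0\}$. Let $i$ run through the finite subsets of $P'$ containing $(0,1)$, ordered by inclusion. Strictly separating $\operatorname{conv}i$ from $-K\times\{0\}$ gives $y_i^*\in K^+$ with $\langle y_i^*,y\rangle+r>0$ for all $(y,r)\in i$. By the preceding paragraph, $y_i^*\to\ell$ pointwise. Since $(g(x),f(x)-\beta+\varepsilon)\in P'$ for all $x$ and $\varepsilon$ as above, (ii) follows.

• Suppose that (M) fails for $\mu,\nu$, which we normalize to have total mass one. Take $Y=\mathbb R[G]$ and $X=Y\times Y$ with the $\ell_1$ norms and left translations. Let $C=\mathbb R_+[G]^2$, $K=\{0\}$, $\beta=0$ and $g(\alpha,\alpha')=\alpha\mu-\alpha'\nu$. Let $-f(\alpha,\alpha')$ be the sum of the coefficients of $\alpha+\alpha'$.

The only feasible point is $0$, so (i) holds. An invariant limit $\ell$ is constant on $G$, so $\ell(\mu)=\ell(\nu)$. But (ii) at the points $(1,0)$ and $(0,1)$ gives $\ell(\mu)\ge1$ and $\ell(\nu)\le-1$. ∎

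**Remark 3** *If $\dim Y<\infty$, the limits $\ell$ are the astral points of [7]. They form a first countable space [7, Section 6.1], so the net in* (ii) *can then be taken to be a sequence. Property* (2) *is a linear counterpart of the order extension theorems of Formanek [8] for nilpotent groups and Pruss [12] for abelian actions. A dihedral obstruction also appears in [12].*

## INVARIANT FARKAS LEMMA FOR SUBLINEAR-CONVEX SYSTEMS

We pass to sublinear-convex systems by the lifting used in [5, Theorem 4]. A mapping is *$S$-convex* if it is convex with respect to the cone $\{y:S(-y)\le0\}$.

**Theorem 4 [Invariant Farkas lemma 2]** *Suppose that $G$ satisfies* (M). *Let $C$ and $f$ be as in an invariant system. Let $S:Y\to\mathbb R\cup\{+\infty\}$ be invariant, lsc and sublinear, let $g:X\to Y^\bullet$ be equivariant and $S$-convex, and let $\psi$ be proper and convex on $\mathbb R$. Assume that*
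$$(S\circ g)(\bar x)<\bar r\quad\text{for some }\bar x\in C\cap\operatorname{dom}f,\ \ \bar r\in\mathbb R_+\cap\operatorname{dom}\psi.\tag{3}$$
*Then the following statements are equivalent:*

(a) $x\in C,\ r\ge0,\ (S\circ g)(x)\le r\Rightarrow f(x)+\psi(r)\ge0$.

(b) *There are a net $(y_i^*)$, invariant in the limit, and numbers $0\le\gamma_i\to\gamma<\infty$ such that $y_i^*\le\gamma_iS$ on $\operatorname{dom}S$ and*
$$f(x)+\lim_i(y_i^*\circ g)(x)\ge\sup_{r\ge0}\,(\gamma r-\psi(r)),\quad\forall x\in C\cap\operatorname{dom}f.$$

*If $G$ does not satisfy* (M), *the equivalence fails for some such data.*

*Proof.* • [(a) $\Rightarrow$ (b)] The proof of (i) $\Rightarrow$ (ii) above used no closedness assumption except that on $K$. Apply it to the set $C\times\mathbb R_+$, the cone $-\operatorname{epi}S$, the function $f(x)+\psi(r)$ and the mapping $(g(x),r)$. We obtain a net $(y_i^*,-\gamma_i)$, invariant in the limit, with $\gamma_i\ge0$, $y_i^*\le\gamma_iS$ on $\operatorname{dom}S$, and
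$$f(x)+\psi(r)+\lim_i\big((y_i^*\circ g)(x)-\gamma_ir\big)\ge0$$
for $x\in C\cap\operatorname{dom}f$ and $r\in\mathbb R_+\cap\operatorname{dom}\psi$. At $(\bar x,\bar r)$ the term under the limit is at most $\gamma_i((S\circ g)(\bar x)-\bar r)$. Hence $\gamma=\lim_i\gamma_i$ is finite by (3), and (b) follows.

• [(b) $\Rightarrow$ (a)] If $(S\circ g)(x)\le r$, then $\lim_i(y_i^*\circ g)(x)\le\gamma r$.

For the last assertion, take $\psi=0$ and let $S$ be the indicator function of $\{0\}$ in the counterexample of Theorem 2. ∎

## INVARIANT FARKAS LEMMAS FOR POLYCYCLIC GROUPS

We now prove the main result.

**Theorem 5 [Spectral criterion]** *Every group satisfying* (M) *has positive spectrum. Conversely, every virtually polycyclic group with positive spectrum satisfies* (M).

We need one more notion. An *action on the line* will mean an action by maps $s\cdot r=\kappa(s)r+b(s)$ with $\kappa(s)>0$, extended so as to fix $-\infty$. A *degree* on an $\mathbb R[G]$-module $V$, for this action, is a function $d:V\to[-\infty,+\infty)$ such that
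$$d(0)=-\infty,\qquad d(av+a'v')\le\max\{d(v),d(v')\}\ \ (a,a'\in\mathbb R),\qquad d(sv)=s\cdot d(v).$$
For $\rho\in\mathbb R$, an example on $\mathbb R[G]^n$ is $\deg_\rho v=\max\{s\cdot\rho:s\in\operatorname{supp}v\}$, where $\operatorname{supp}v$ is the union of the supports of the coordinates.

A finite-dimensional module is *positive triangular* if, in some basis, $G$ acts by triangular matrices with positive diagonal entries. This class is closed under subquotients, extensions, duals and tensor products.

*Proof.* • [Necessity] Let $H,t,\xi,\zeta$ violate the definition of positive spectrum. We may assume that $G=\langle H,t\rangle$. Then $G$ acts on $\mathbb C$ by $ht^j\cdot z=\zeta^jz+\xi(h)$. This is well defined, since $t^j\in H$ implies $\zeta^j=1$ and $\xi(t^j)=0$.

For $\alpha\in\Sigma(G)$ of mass one, put $\Phi_\alpha(z)=\sum_s\alpha(s)\,s^{-1}\cdot z$. Then $\Phi_{\alpha\mu}=\Phi_\mu\circ\Phi_\alpha$. As $\zeta\notin[0,\infty)$, the origin is a convex combination of powers of $\zeta^{-1}$. Hence $\Phi_\mu\equiv0$ for some $\mu$ supported on $\langle t\rangle$. Choose $h$ with $\xi(h)\ne0$ and put $\nu=h\mu h^{-1}$. Then $\Phi_\nu\equiv\xi(h)$, so $\mu$ and $\nu$ have no common multiple.

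• [Sufficiency] We argue by induction on the Hirsch length, using Lemmas 6–10 below.

*Step 1: reductions.* There is a finite normal subgroup $T$ such that $G/T$ has a normal series with free abelian factors. To see this for infinite $G$, take $A$ as in Lemma 1(ii) and, by induction, such a subgroup $T'/A$ of $G/A$. Elements of $T'$ act on $A$ with finite order and positive eigenvalues, hence trivially. By Schur's theorem $[T',T']$ is finite. So the torsion elements of $T'$ form a finite characteristic subgroup $T$ with $T'/T$ free abelian.

We may therefore assume that $G$ itself has such a series. By Lemma 6, $[G,G]$ acts unitriangularly on each factor tensored with $\mathbb R$, so it is nilpotent. Choose a term $N\subset[G,G]$ of the lower central series of $G$ for which $N/[G,N]$ is finite. Both $N$ and $G/N$ are nilpotent. By induction, all subgroups of infinite index in $G$ satisfy (M).

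Suppose that (M) fails for $\mu,\nu$. Put
$$R=\mathbb R[G],\qquad W=R\mu+R\nu,\qquad P=\mathbb R_+[G]\mu-\mathbb R_+[G]\nu,$$
and write $w\le w'$ if $w'-w\in P$. A degree $d$ on $W$ is *monotone* if $d(p)\le d(p+p')$ for all $p,p'\in P$.

For a subgroup $\Gamma$, call $e\in P$ a *$\Gamma$-unit* if every $w\in W$ satisfies $\pm w\le\lambda e$ for some $\lambda\in\mathbb R_+[\Gamma]$. Thus $u=\mu-\nu$ is a $G$-unit. Given a $\Gamma$-unit $e$ and $\xi\in\operatorname{Hom}(\Gamma,\mathbb R)$, put
$$d_\xi(w)=\inf\{\max\xi(\operatorname{supp}\lambda):\lambda\in\mathbb R_+[\Gamma],\ \pm w\le\lambda e\}.\tag{4}$$
This is a monotone degree for the action of $\Gamma$ by the translations $\xi$, and $d_\xi(e)\le0$. The set of $\xi$ with $d_\xi(e)<0$ is open. For such $\xi$ we have $d_\xi\equiv-\infty$, because $e\le\lambda e$ implies $e\le\lambda^ne$.

*Step 2: there is an $N$-unit in $\Sigma(G)u$.* Use (4) with $\Gamma=G$ and $e=u$. Lemma 9 gives $d_\xi(u)=-\infty$ for every $\xi\ne0$. Now apply Lemma 7 with $M=N$.

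*Step 3: there is a $\{1\}$-unit in $\Sigma(G)u$.* Use (4) with $\Gamma=N$ and the unit $e$ from Step 2. By Lemma 7 it is enough to show that the closed cone $Z=\{\xi:d_\xi(e)=0\}$ has no nonzero element.

For $s\in G$ put $\xi^s(h)=\xi(shs^{-1})$. If $\pm w\le\lambda e$, then $\pm sw\le(s\lambda s^{-1})se$. Therefore
$$d_\xi(sw)\le d_{\xi^s}(w)+d_\xi(se).\tag{5}$$
Taking $w=s^{-1}e$ shows that $Z$ is $G$-invariant. If $Z$ has a nonzero element, Lemma 6 gives $0\ne\xi\in Z$ and a homomorphism $\kappa:G\to(0,\infty)$ with $\xi^s=\kappa(s)\xi$. Since $N/[G,N]$ is finite, $\kappa\not\equiv1$. Fix $t$ with $\kappa(t)>1$.

Consider the monotone degrees $d$ on $W$, for the translation action $\xi$ of $N$, which satisfy $d_\xi-c\le d\le d_\xi+c$ for some constant $c$. Identify two of them if they differ by a constant. They form a complete metric space, the distance being the oscillation of $d-d'$ on $\{d_\xi>-\infty\}$. By (5) for $s$ and $s^{-1}$, the formula
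$$d^s(w)=\kappa(s)^{-1}d(sw)$$
defines a right action of $G$ on this space. The element $s$ divides distances by $\kappa(s)$, and $N$ acts trivially.

By the contraction principle, $\langle t\rangle N$ has exactly one fixed point $d$. (This is Tate's construction of canonical heights.) The unique fixed point of a subgroup is fixed by its normalizer, and $\langle t\rangle N$ is subnormal because $G/N$ is nilpotent. So $G$ fixes the class of $d$, that is,
$$d(sw)=\kappa(s)d(w)+b(s)$$
for some numbers $b(s)$. Since $d(e)$ is finite, $\kappa$ and $b$ define an action on the line. It has no fixed point, since $N$ acts by the translations $\xi$. This contradicts Lemma 9.

*Step 4: a positive eigenfunctional.* Let $e\in\Sigma(G)u$ now be a $\{1\}$-unit. As $\mu,\nu$ have no common multiple, $-e\notin P$. So $w\mapsto\inf\{c\in\mathbb R:w\le ce\}$ is finite and sublinear. By the Hahn–Banach theorem, the set $\Omega$ of linear forms $\phi$ on $W$ with $\phi|_P\ge0$ and $\phi(e)=1$ is nonempty. It is convex and pointwise compact. For each $s\in G$ there is $c_s>0$ with $se\le c_se$, and consequently $\phi(se)\ge 1/c_{s^{-1}}>0$ on $\Omega$.

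We climb a subnormal series of $G$ with cyclic factors, following the fixed ray argument of Conze and Guivarc'h [4]. Let $H\lhd\langle H,t\rangle$ be consecutive terms. Suppose that, for some homomorphism $\chi:H\to(0,\infty)$, the compact convex set
$$\Omega_\chi=\{\phi\in\Omega:\phi(hw)=\chi(h)\phi(w)\text{ for all }h\in H,\ w\in W\}$$
is nonempty. For $\phi\in\Omega_\chi$ and $n\in\mathbb Z$,
$$\chi(t^nht^{-n})\,\phi(t^ne)=\phi(t^nhe)\le c_h\,\phi(t^ne).$$
Applied to $h$ and $h^{-1}$, this shows that $\log\chi$ has a bounded two-sided $t$-orbit in $\operatorname{Hom}(H,\mathbb R)$. All eigenvalues of $t$ on that space are positive, so $t$ fixes $\chi$. Hence $\phi\mapsto\phi(t\,\cdot)/\phi(te)$ maps $\Omega_\chi$ continuously into itself, and it has a fixed point by the Schauder–Tychonoff theorem. At the top of the series we obtain $\phi\in\Omega$ and $\chi:G\to(0,\infty)$ with $\phi(sw)=\chi(s)\phi(w)$.

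*Step 5: conclusion.* Choose a left ideal $L$ of $R$ which is maximal subject to $L\cap W=\ker\phi$. Every nonzero submodule of $E=R/L$ contains the line $E^\circ=(W+L)/L$. By Lemma 10, $E$ is positive triangular, so $\mu$ acts injectively on $E/E^\circ$. As $\mu\in W$, the class of $1$ lies in $E^\circ$.

Identify $E^\circ$ with $\mathbb R$ through $\phi$, let $c$ correspond to the class of $1$, and extend $\chi$ linearly to $R$. Then
$$0\le\phi(\mu)=\chi(\mu)c,\qquad 0\le\phi(-\nu)=-\chi(\nu)c.$$
Thus $c=0$ and $E=0$, a contradiction. ∎

**Lemma 6** *Let a polycyclic group act linearly on a finite-dimensional real space, each element having only positive real eigenvalues. Every closed invariant cone $Z$ with a nonzero element, convex or not, contains a common eigenvector. In particular, the representation is positive triangular.*

*Proof.* For a group element $t$ and $z\ne0$, the Jordan form shows that $t^nz/|t^nz|$ converges to an eigenvector of $t$. If $t$ normalizes $H$, the common unit eigenvectors of $H$ in $Z$ form a compact set stable under $z\mapsto tz/|tz|$. Now climb a subnormal series with cyclic factors. The last assertion follows by induction on the dimension. ∎

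**Lemma 7** *With the notation of Step 1, let $e$ be a $\Gamma$-unit such that $d_\xi(e)<0$ for all $\xi\ne0$. If $M\lhd\Gamma$ and $\Gamma/M$ is nilpotent, then $\Sigma(\Gamma)e$ contains an $M$-unit.*

*Proof.* For $A,B\subset\Gamma$, write $A\prec B$ if each $s\in A$ satisfies $se\le\lambda e$ for some $\lambda\in\mathbb R_+[\Gamma]$ supported in $B$. This relation is reflexive, transitive, and compatible with unions and left translations. It is enough to find a finite nonempty $F$ with $\Gamma\prec MF$, since $\sum_{s\in F}se$ is then an $M$-unit. Let $\Gamma_k/M$ be the lower central series of $\Gamma/M$. We prove by induction on $k\ge2$ that $\Gamma\prec\Gamma_kF$ for some finite nonempty $F$ depending on $k$.

For $k=2$ we use the geometric argument of Bieri and Strebel [2]. Let $\pi:\Gamma\to\mathbb Z^q$ be the projection onto $\Gamma/\Gamma_2$ modulo torsion. By the hypothesis and compactness, there are $\delta,D>0$ with the following property. For every unit vector $\xi\in\mathbb R^q$ there is a finite $T$ with $\{1\}\prec T$, such that $\langle\xi,\pi t\rangle\le-\delta$ and $|\pi t|\le D$ on $T$. Taking $\xi=\pi s/|\pi s|$ gives $\{s\}\prec sT$, where
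$$|\pi(st)|^2\le|\pi s|^2-2\delta|\pi s|+D^2\le|\pi s|^2-1\qquad(t\in T)$$
whenever $|\pi s|$ is large. Iteration proves the case $k=2$.

Suppose that $\Gamma\prec\Gamma_kF$, and put $L=\Gamma_{k+1}$. Let $B\ni1$ be a finite symmetric generating set of $\Gamma$. Choose a finite $A\subset\Gamma_k$ with $BF\prec AF$. As $A$ is central modulo $L$, using this relation $n$ times gives $LB^nF\prec LA^nF$.

The central subgroup $\Gamma_k/L$ is generated by commutators which satisfy $[s,t]^{jj'}\equiv[s^j,t^{j'}]$ modulo $L$. So the elements of $A^n$ have word length $O(\sqrt n)$ modulo $L$. For some large $n$ we therefore have $LB^nF\prec LB^{n-1}F$. Multiplying on the left by powers of $B$ gives $\Gamma\prec LB^{n-1}F$. ∎

The next lemma is a statement of Artin–Rees type for actions which may involve dilations. Its proof is a Gröbner-type division.

**Lemma 8** *Let a polycyclic group $G$ act on the line, and let $d$ be a degree on a submodule $W$ of $\mathbb R[G]^n$. Then $d\le\deg_\rho$ on $W$ for all large $\rho$.*

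*Proof.* We use induction on the Hirsch length. If the action is trivial, take $\rho$ above the degrees of finitely many generators of $W$. Otherwise put $\tau=\log\kappa$ if $\kappa\not\equiv1$, and $\tau=b$ if $\kappa\equiv1$. This is a nonzero homomorphism. Its kernel $H$ acts by translations, and acts trivially in the second case. Call the restrictions of a vector to the cosets of $H$ its *components*.

The components on $H$ of those $w\in W$ for which $\tau\le0$ on $\operatorname{supp}w$ form a submodule $L\subset\mathbb R[H]^n$. Choose finitely many generators $c_j$ of $L$, and vectors $w_j=c_j+z_j\in W$ such that $\tau<0$ on the finite set $T=\bigcup_j\operatorname{supp}z_j$.

The function $c\mapsto\inf\{\max_j\deg_0a_j:c=\sum_j a_jc_j,\ a_j\in\mathbb R[H]\}$ is a degree on $L$. By induction there is $m\ge0$ such that each $c\in L$ can be written as
$$c=\sum_j a_jc_j,\qquad\deg_0a_j\le\deg_0c+m.\tag{6}$$
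When $\kappa\equiv1$ we can take $m=0$. When $\kappa\not\equiv1$ we have $\kappa<1$ on $T$. In both cases, for all large $\rho$,
$$t\cdot\rho+m\le\rho\quad(t\in T),\qquad d(w_j)+m\le\rho\quad\text{for all }j.\tag{7}$$

Call a component of $w\in W$ *removable* if it has the form $sc$ with $c\in L$. To remove it, subtract $w'=s\sum_ja_jw_j$, with $a_j$ as in (6). The only other components affected lie on the cosets $stH$, $t\in T$. By (6) and (7),
$$\max\{d(w'),\deg_\rho w'\}\le\deg_\rho(sc)\le\deg_\rho w.\tag{8}$$

Approximating $\tau$ on the free abelian group $G/H$ by rational homomorphisms, we find an epimorphism $\theta:G\to\mathbb Z$ which vanishes on $H$ and is negative on $T$. We claim that each nonzero component of $w$ on which $\theta$ is largest is removable.

Let this component lie on $sH$. The nonzero component on which $\tau$ is largest is always removable, by the definition of $L$. Keep removing that one as long as its $\tau$-value exceeds $\tau(s)$. This process stops, since the largest $\tau$-value decreases and only finitely many cosets $s't_1\cdots t_kH$, with $s'\in\operatorname{supp}w$ and $t_j\in T$, have $\tau$-value above $\tau(s)$. The process never changes the component on $sH$, because $\theta<0$ on $T$. At the end this component has the largest $\tau$-value, which proves the claim.

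Choose an integer $D\ge0$ with $\theta\ge-D$ on $T$. Let $W_0$ consist of the vectors of $W$ supported in $\{0\le\theta\le D\}$. It is a submodule of a free $\mathbb R[\ker\theta]$-module whose basis consists of the translates of the standard basis by $1,s_0,\dots,s_0^D$, where $\theta(s_0)=1$. Since $s_0^j\cdot\rho\to+\infty$ as $\rho\to+\infty$, the induction hypothesis gives $d\le\deg_\rho$ on $W_0$ for all large $\rho$.

Finally, let $w\in W$. After a translation we may assume that $\theta\ge0$ on $\operatorname{supp}w$. Finitely many removals of components with largest $\theta$ bring $w$ into $W_0$. By (8), $d(w)\le\deg_\rho w$. ∎

**Lemma 9** *With the notation of Step 1, let $G$ act on the line without a fixed point. Then every monotone degree $d_0$ on $W$ equals $-\infty$ on $P$.*

*Proof.* Suppose not. Take $\rho$ from Lemma 8. The formula
$$y\mapsto\inf_{w\in W}\max\{d_0(w),\deg_\rho(y-w)\}$$
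defines a degree on $R$ extending $d_0$. The degrees on $R$ which agree with $d_0$ on $P$ are closed under infima of chains. By Zorn's lemma there is a minimal one, $d$. The number $r=d(1)$ is finite, since otherwise $d\equiv-\infty$. We shall construct a smaller degree.

Let $H$ be the stabilizer of $r$, and let $H_0\subset H$ be the kernel of the action. A finite orbit would have a fixed largest point, so both groups have infinite index and satisfy (M).

By (M) and the normality of $H_0$, the function $y\mapsto\inf_{\sigma\in\Sigma(H_0)}d(\sigma y)$ is a degree. By monotonicity it agrees with $d$ on $P$. Minimality now gives $d(\sigma y)=d(y)$ for all $\sigma\in\Sigma(H_0)$. So $d$ extends to the Ore localization $\Sigma(H_0)^{-1}R$, which exists by (1) and Lemma 1(iii). It extends further to the Hausdorff completion $V$ of this localization for the pseudometric $\exp d(y-y')$. Each element of $\Sigma(H_0)$ acts on $V$ as a bijective isometry. Let $v\in V$ be the image of $1$, and put $V_-=\{y\in V:d(y)<r\}$.

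*Every $\sigma\in\Sigma(H)$ acts bijectively on $V_-$.* After multiplying by an element of $H$, we can write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0\in\Sigma(H_0)$ and $\kappa\ge q>1$ on $\operatorname{supp}\sigma_1$. For $y\in V_-$,
$$r-d(\sigma_0^{-1}\sigma_1y)\ge q\,(r-d(y)).$$
Hence the Neumann series inverts $1+\sigma_0^{-1}\sigma_1$ on $V_-$.

*Some $\sigma\in\Sigma(H)$ satisfies $\sigma v\in V_-$.* Translate $\mu$ on the left by the inverse of an element of its support which maximizes $s\cdot r$, and do the same for $\nu$. The translates have the form $\mu_0+\mu_1$ and $\nu_0+\nu_1$, where $\mu_0,\nu_0\in\Sigma(H)$ and $\deg_r\mu_1,\deg_r\nu_1<r$. Choose a common multiple $\sigma=\alpha\mu_0=\alpha'\nu_0$ in $\Sigma(H)$. Then
$$p=\sigma+\alpha\mu_1\in P,\qquad p'=-\sigma-\alpha'\nu_1\in P.$$
Since $d\le\deg_r$ on $R$, monotonicity gives $d(p)\le d(p+p')<r$. Hence $d(\sigma)<r$.

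These two facts give $v'\in v+V_-$ with $\sigma v'=0$. By (1), each $z\in\mathbb R[H]v'$ is annihilated by an element of $\Sigma(H)$. If $z\ne0$, it cannot lie in $V_-$, so $d(z)=r$. Define
$$d'(y)=\inf_{z\in Rv'}d(yv-z)\qquad(y\in R).$$
This is a degree with $d'\le d$ and $d'(1)<r$. It remains to show that $d'=d$ on $P$.

Suppose that $d(pv-z)<d(p)$ for some $p\in P$ and $z\in Rv'$. Write $z=\sum_js_jz_j$, with $0\ne z_j\in\mathbb R[H]v'$ and with distinct cosets $s_jH$. The summands have the distinct degrees $s_j\cdot r$. After translating $p$ and $z$, we may assume that the largest occurs for $s_1=1$. Then $d(p)=r$ and $pv-z_1\in V_-$. Take $\sigma'\in\Sigma(H)$ with $\sigma'z_1=0$. It follows that $d(\sigma'p)<r$. But monotonicity gives $d(\sigma'p)\ge d(hp)=r$ for $h\in\operatorname{supp}\sigma'$.

Thus $d'=d$ on $P$, which contradicts the minimality of $d$. ∎

The last lemma uses Roseblade's Artin–Rees method [13]. Its finite-dimensionality assertion is known; see [6].

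**Lemma 10** *Let $G$ be a polycyclic group with positive spectrum which has a normal series with free abelian factors. Let $E$ be a finitely generated $\mathbb R[G]$-module, and let $E^\circ\subset E$ be a line on which $G$ acts by positive scalars. If every nonzero submodule of $E$ contains $E^\circ$, then $E$ is finite-dimensional and positive triangular.*

*Proof.* Twisting by a positive character, we may assume that $G$ acts trivially on $E^\circ$. We use induction on the length of the series, the case $G=\{1\}$ being clear. Let $A$ be the lowest nontrivial term, and let $\mathfrak a$ be the augmentation ideal of $\mathbb R[A]$.

The Rees ring $\bigoplus_{j\ge0}\mathfrak a^j\mathbb R[G]$ is an iterated skew Laurent extension of the commutative Noetherian ring $\bigoplus_{j\ge0}\mathfrak a^j$, so it is left Noetherian. Hence the graded submodule $\bigoplus_j(\mathfrak a^jE\cap E^\circ)$ of $\bigoplus_j\mathfrak a^jE$ is finitely generated. For large $j$ this gives $\mathfrak a^jE\cap E^\circ\subset\mathfrak aE^\circ=0$, and therefore $\mathfrak a^jE=0$.

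Put $E_j=\{y\in E:\mathfrak a^jy=0\}$. The induction hypothesis for $G/A$ applies to $E_1$. Multiplication gives an equivariant embedding
$$E_{j+1}/E_j\hookrightarrow\operatorname{Hom}(\mathfrak a^j/\mathfrak a^{j+1},E_1),$$
where $G$ acts on $\mathfrak a$ by conjugation. The module $\mathfrak a^j/\mathfrak a^{j+1}$ is a quotient of $(A\otimes\mathbb R)^{\otimes j}$, which is positive triangular by Lemma 6. The conclusion follows. ∎

**Corollary 11** *Let $G$ be virtually polycyclic, or a discrete subgroup of some $GL_n(\mathbb R)$. The equivalence in Theorem 2 (or in Theorem 4) holds for all invariant data of that theorem if and only if $G$ has positive spectrum. For $G=\mathbb Z^d\rtimes_A\mathbb Z$, this means that all eigenvalues of $A$ are real and positive.*

*Proof.* By Theorems 2, 4 and 5, we need only show that a discrete linear group with positive spectrum is virtually polycyclic. It has no free subgroup of rank two, since such a subgroup maps onto the infinite dihedral group, where the eigenvalue $-1$ occurs. A real linear group without such a subgroup is virtually solvable [15]. A discrete solvable subgroup of $GL_n(\mathbb R)$ is polycyclic, by a theorem of Mostow (see [16, Proposition 4.1]). ∎

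**Remark 12** *Guba [9] studied* (M) *with integer coefficients and showed that it fails for a free metabelian group. Theorem 5 locates the exact boundary among virtually polycyclic groups. For instance,* (M) *fails for $\mathbb Z^2\rtimes_A\mathbb Z$ with $A=\begin{pmatrix}1&1\\1&0\end{pmatrix}$, but holds for its index-two subgroup $\mathbb Z^2\rtimes_{A^2}\mathbb Z$.*

*The latter group contains a free subsemigroup, so it lacks Monod's fixed-point property for cones, which the infinite dihedral group has [10]. Thus neither that property nor* (M) *implies the other.*

*Positive spectrum is not sufficient for arbitrary groups. An infinite finitely generated torsion group has it vacuously. Such a group fails* (M), *because a common multiple of the sums over the cyclic subgroups of its generators would be right invariant and finitely supported. We leave open whether positive spectrum suffices for all solvable groups.*
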